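# Greedy Algorithms for Entire Regularization Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structurally constrained estimators are seldom computed at a single value of the constraint radius. What is wanted is the whole regularization path. A greedy (Frank–Wolfe) method reaches accuracy $O(1/N)$ at one radius by selecting $N$ atoms, and running it on an optimal grid of radii takes order $N^{3/2}$ greedy steps. Tewari, Ravikumar and Dhillon asked what warm starts can achieve for the path. We determine the optimal number of greedy steps for sparse vectors, group sparse matrices and low rank matrices. It is $\Theta(N\sqrt M)$, where $M\in[1,N]$ compares the smoothness of the loss along combinations of $N$ atoms with its smoothness along one atom. For matrix completion, multi-task regression with any design, and sparse regression with bounded sparse eigenvalues, $M$ is a constant. The entire path then takes, up to a constant factor, no more greedy steps than a single point needs in the worst case. No strong convexity, incoherence or low rank solution is assumed. For general atomic sets, we show that $N^{3/2}$ cannot be improved.

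## 1 Introduction

Many high dimensional estimators minimize a smooth convex loss over a scaled convex hull of simple objects called atoms [2]. The scale controls how much structure is imposed, and its right value is rarely known beforehand. One therefore solves the problem for a whole range of scales and chooses among the solutions afterwards.

Two questions arise about the cost of doing so. The first concerns a *single* scale. Tewari, Ravikumar and Dhillon [1] showed that one greedy scheme, going back to Frank and Wolfe [3], has error $O(1/N)$ after $N$ greedy steps for every atomic set. This order is optimal [4]. The second question concerns *all* scales at once, and it is the first problem left open in [1]. Neighboring problems are similar, so one hopes that atoms found for one can be reused for the next.

Earlier work on paths has mostly counted the scales at which a problem must be solved. The exact Lasso path can have exponentially many pieces [5]. Accuracy $\epsilon$ requires only $O(1/\epsilon)$ scales in the semidefinite setting of [6], and $O(1/\sqrt\epsilon)$ scales in the settings of [5, 7], the latter order being optimal [7]. Frank–Wolfe path following is discussed in [8]. Multiplying the best grid size by the cost of one solve gives $O(\epsilon^{-3/2})$ greedy steps, and we know of no better bound without further assumptions. Faster homotopy and Frank–Wolfe methods [9, 10, 11] rely on restricted strong convexity or quadratic growth.

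In this paper, we show that multiplying these two costs is wasteful, because they cannot both be large in the same place. Where the optimal value bends sharply as a function of the scale, solutions must have few atoms. Where solutions have many atoms, the optimal value is nearly affine and warm starts lose little. The strength of this tradeoff is measured by a restricted smoothness ratio $M$. We give a warm-started algorithm that exploits it without knowing $M$, and computes the whole path to accuracy $O(1/N)$ in $O(N\sqrt M)$ greedy steps. We then construct least squares problems for which any such path must use $\Omega(N\sqrt M)$ atoms.

The algorithm has the same greedy step as [1], but it re-optimizes over the span of the directions found so far, as in [12]. It also *subtracts* a small multiple of the log-determinant rank surrogate of [13] from the loss. This makes each new atom pay off by a definite amount, in the spirit of barrier-based cutting plane methods [14]. The update that realizes the payoff resembles Garber's pairwise steps on the spectrahedron (see [11]). Our rank estimate is a relative of the bound on the Lasso support in [15].

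## 2 Preliminaries

### 2.1 Atoms and Paths

Let $\mathcal A$ be a compact set of atoms with convex hull $\mathcal C_{\mathcal A}$, and let $f$ be convex and differentiable. We consider the family of problems

$$v(\kappa):=\min_{x\in\kappa\,\mathcal C_{\mathcal A}}f(x),\qquad 0\le\kappa\le\bar\kappa. \tag{1}$$

An *$\epsilon$-path* assigns to every $\kappa\in[0,\bar\kappa]$ a point $x(\kappa)\in\kappa\,\mathcal C_{\mathcal A}$ with $f(x(\kappa))\le v(\kappa)+\epsilon$. A *greedy step* at $x$ finds an atom minimizing $\langle\nabla f(x),a\rangle$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms. The compression of a symmetric matrix $Z$ to a subspace $U$ is $Z|_U$. All constants hidden in $O(\cdot)$ are universal.

### 2.2 Examples

Our basic atomic set is $\{uu^\top:|u|=1\}$. Its convex hull is the spectrahedron $\{W\succeq0:\operatorname{tr}W=1\}$, and its greedy step is an extreme eigenvector computation. Four standard structures are linear images of it under a map $\pi$.

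**Example 1. (Sparse non-negative vectors)** The atoms are the basis vectors, and $\pi(W)=\operatorname{diag}W$.

**Example 2. (Low rank matrices)** The atoms are $ab^\top$ with $|a|=|b|=1$. Following [16], we take $\pi(W)=2W_{12}$, twice the off-diagonal block. The atom $ab^\top$ comes from $u=(a,b)/\sqrt2$.

**Example 3. (Group sparse matrices)** The atoms are $p\times k$ matrices with one non-zero row, of Euclidean norm one. We apply Example 2 to $p\times pk$ matrices and then keep the $i$th block of $k$ entries from row $i$.

**Example 4. (Sparse vectors)** This is Example 3 with $k=1$, and $\mathcal C_{\mathcal A}$ is the $\ell_1$-ball.

In each case $\pi$ maps the spectrahedron onto $\mathcal C_{\mathcal A}$, and every atom has an explicit preimage $uu^\top$. A greedy step for $f$ is therefore also one for $f\circ\pi$, and an $\epsilon$-path for $f\circ\pi$ maps to an $\epsilon$-path for $f$.

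## 3 Problem Setup

By the reduction above, we may take $f$ to be a convex differentiable function of a symmetric matrix, and $\mathcal C_{\mathcal A}$ to be the spectrahedron. We fix an integer $N\ge1$, which sets the accuracy.

### 3.1 Smoothness

**Definition 1.** *Let $\mathcal S=\{W\succeq0:\operatorname{tr}W\le10\bar\kappa\}$, $L>0$ and $M\ge1$. We say that $f$ is $(L,M)$-smooth at order $N$ if, whenever $W$ and $W+H$ lie in $\mathcal S$,*

$$\|\nabla f(W+H)-\nabla f(W)\|_{\rm op}\le L\|H\|_*, \tag{2}$$

*and, if in addition $\operatorname{rank}H\le N$,*

$$f(W+H)\le f(W)+\langle\nabla f(W),H\rangle+\tfrac12LM\|H\|_F^2. \tag{3}$$

**Remark 1.** *(Range of $M$)* Condition (2) is smoothness in the atomic norm, which gives the rate $O(L\bar\kappa^2/N)$ at a single radius [1]. It implies

$$f(W+H)\le f(W)+\langle\nabla f(W),H\rangle+\tfrac12L\|H\|_*^2. \tag{4}$$

Hence (3) always holds with $M=N$.

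**Remark 2.** *(The grid method)* Take any atomic set, and let $f$ be $L$-smooth in a norm for which the atoms have norm at most one. Consider a uniform grid of radii $\kappa_j$ with spacing $\bar\kappa/\lceil\sqrt N\rceil$. If $\kappa=(1-t)\kappa_j+t\kappa_{j+1}$ and $\kappa c$ solves (1), with $c\in\mathcal C_{\mathcal A}$, then

$$(1-t)v(\kappa_j)+t\,v(\kappa_{j+1})\le(1-t)f(\kappa_jc)+tf(\kappa_{j+1}c)\le v(\kappa)+\frac{L\bar\kappa^2}{8N}.$$

Running $N$ steps of the method of [1] at each grid point and interpolating thus gives an $O(L\bar\kappa^2/N)$-path in $O(N^{3/2})$ greedy steps. This is the baseline we improve.

## 4 Greedy Algorithm and Analysis

Replacing $f$ by $f(\bar\kappa\,\cdot)/(L\bar\kappa^2)$, we assume $L=\bar\kappa=1$. Put $h=1/N$ and

$$\mathcal D=\{W\succeq0:\operatorname{tr}W\le2\},\qquad \ell(W)=\log\det(I+W/h).$$

Note that $0\le\ell\le2N$ on $\mathcal D$. Let $\mathcal D_U$ consist of the matrices in $\mathcal D$ with range in $U$.

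The algorithm maintains a subspace $U$, a *level* $\lambda$ and a *budget* $K$. With $\mu=h/K$, it works on the convex function

$$F(W)=f(W)+\lambda\operatorname{tr}W-\mu\,\ell(W).$$

It has three ingredients.

*Correction.* Call $W$ *stationary* if it minimizes $\langle\nabla F(W)+\Xi,\cdot\rangle$ over $\mathcal D_U$ for some symmetric $\Xi$ with $\|\Xi\|_{\rm op}\le h/8$. The routine $\textsf{Correct}(W)$ returns a stationary matrix without increasing $F$. The exact minimizer of $F$ on $\mathcal D_U$ qualifies. The appendix gives an implementation that accesses $f$ only through compressed gradients $\nabla f(\cdot)|_U$.

*Duality gap.* With $Y=-\nabla f(W)$, let

$$\operatorname{gap}(W)=\max_{W'\in\mathcal D}\langle\lambda I-Y,W-W'\rangle=\lambda\operatorname{tr}W-\langle Y,W\rangle+2\big(\lambda_{\max}(Y)-\lambda\big)_+ .$$

*Update.* Given a unit vector $u$, put $R=(W+hI)^{-1}$, $\rho=u^\top Ru$ and $z=WRu$. Define

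$$W^+=(1-\tau)W+m\,(uu^\top-zz^\top),\qquad m=\frac1{16\rho},\quad\tau=\frac m2\,(1-|z|^2). \tag{5}$$

---

**Algorithm 1** A warm-started greedy algorithm for the regularization path

1. $U\leftarrow\{0\}$, $\;K\leftarrow1$, $\;W\leftarrow0$, $\;\lambda\leftarrow\lambda_{\max}(-\nabla f(0))$
2. $W\leftarrow\textsf{Correct}(W)$
3. **if** $\ell(W)>K$: set $K\leftarrow2K$, reset $W$ to the last recorded matrix, and go to 2
4. $u\leftarrow\operatorname{argmin}_{|u|=1}\langle\nabla f(W),uu^\top\rangle$ (greedy step)
5. **if** $\operatorname{gap}(W)>4h$: set $U\leftarrow U+\operatorname{span}\{u\}$, $\;W\leftarrow W^+$, and go to 2
6. Record $W$. **If** $\operatorname{tr}W\ge1$, stop. Otherwise set $\lambda\leftarrow\lambda-h$ and go to 2

---

Let $W_j$ be the matrix recorded at level $\lambda_j=\lambda_0-jh$. The first pass records $W_0=0$. For $\kappa\in[0,1]$, choose $j$ with $\operatorname{tr}W_j\le\kappa\le\operatorname{tr}W_{j+1}$, and let $W(\kappa)$ be a convex combination of $W_j$ and $W_{j+1}$ with trace $\kappa$.

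**Theorem 1.** *Let $f$ be convex and $(L,M)$-smooth at order $N$. Then Algorithm 1 stops after $O(N\sqrt M)$ greedy steps. In the original scaling, $W(\cdot)$ is an $\epsilon$-path with $\epsilon=6L\bar\kappa^2/N$. All calls to $\textsf{Correct}$ together can be carried out with $O(N^{3/2})$ compressed gradients.*

*Proof.* Define

$$V(\lambda)=\min_{W\in\mathcal D}\{f(W)+\lambda\operatorname{tr}W\},\qquad e_\lambda(W)=f(W)+\lambda\operatorname{tr}W-V(\lambda).$$

The function $V$ is concave with slopes in $[0,2]$. Hence, for $W\in\mathcal D$, the error $e_\lambda(W)$ is non-negative and 2-Lipschitz in $\lambda$. By convexity, $e_\lambda(W)\le\operatorname{gap}(W)$. Therefore

$$e_{\lambda_j}(W_j)\le4h,\qquad e_{\lambda_j\pm h}(W_j)\le6h. \tag{6}$$

It follows that $e_{\lambda_j}(W(\kappa))\le6h$. Since $v(\kappa)+\lambda_j\kappa\ge V(\lambda_j)$, we get $f(W(\kappa))\le v(\kappa)+6h$, as claimed.

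We count the greedy steps in five parts. The bounds apply to every finite initial portion of the run, so they also prove termination.

**(a) Normalizing the levels.** Let $W^\circ$ minimize $f$ over $\{W\succeq0:\operatorname{tr}W=2\}$. Adding a multiple of the trace to $f$ shifts all levels by one constant and otherwise leaves the run unchanged. We may therefore assume that $\lambda_{\min}(\nabla f(W^\circ))=0$. Optimality then gives $\langle\nabla f(W^\circ),W^\circ\rangle=0$, and convexity gives

$$f(W)\ge f(W^\circ)\quad\text{for all }W\succeq0. \tag{7}$$

We also have $V(\lambda)\le f(W^\circ)+2\lambda$.

If $u$ is the greedy direction at $0$, two applications of (4) yield

$$f(2uu^\top)\le f(0)-2\lambda_0+2\le f(W^\circ)-2\lambda_0+4.$$

So $\lambda_0\le2$ by (7). On the other hand, if $\lambda_j\le-4h$, then

$$4h\ge e_{\lambda_j}(W_j)\ge-\lambda_j\,(2-\operatorname{tr}W_j)\ge4h\,(2-\operatorname{tr}W_j).$$

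In that case $\operatorname{tr}W_j\ge1$ and the algorithm stops. This cannot happen for $j=0$. Thus every level visited lies in $(-5h,2]$, and there are at most $2N+5$ of them.

**(b) Line 5 decreases $F$ by at least $\mu/32$.** Let $W$ be stationary and $G=\nabla F(W)+\Xi$. Put $\nu=\max\{0,-\lambda_{\min}(G|_U)\}$, with $\nu=0$ if $U=\{0\}$, and

$$Z=G+\nu I=(\lambda+\nu)I-Y-\mu R+\Xi .$$

Then $Z|_U\succeq0$, and stationarity says that $\langle G,W\rangle=-2\nu$. Hence $0\le\langle Z,W\rangle=\nu(\operatorname{tr}W-2)\le0$. This shows that

$$\langle Z,W\rangle=0,\qquad\nu\,(2-\operatorname{tr}W)=0,\qquad w^\top Zw=0\ \text{ for all }w\in\operatorname{range}W. \tag{8}$$

At line 5 we have $\langle R,W\rangle\le\ell(W)\le K$, because $t/(1+t)\le\log(1+t)$. So (8) gives

$$\lambda\operatorname{tr}W-\langle Y,W\rangle=\mu\langle R,W\rangle-2\nu-\langle\Xi,W\rangle\le\tfrac54h-2\nu .$$

If $\operatorname{gap}(W)>4h$, it follows that $u^\top Yu>\lambda+\nu+\tfrac{11}8h$, and therefore

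$$u^\top Zu\le-h-\mu\rho. \tag{9}$$

We next check that $W^+$ is feasible. From $z=u-hRu$ and $0\prec hR\preceq I$, we get

$$|z|\le1,\qquad|u-z|^2\le h\rho\le1,\qquad1-|z|^2\le2h\rho .$$

In particular $0\le\tau\le h/16$. By Cauchy–Schwarz, $zz^\top\preceq(u^\top RWRu)\,W\preceq\rho W$, so $W^+\succeq0$. Also $\operatorname{tr}W^+=(1-\tau)\operatorname{tr}W+2\tau\le2$. Thus $W^+\in\mathcal D_{U+\operatorname{span}\{u\}}$.

Let $\Delta=W^+-W$. By (8), $\nu\operatorname{tr}\Delta=0$ and $\langle Z,\Delta\rangle=m\,u^\top Zu$. Since $\|\tau W\|_*\le m\operatorname{tr}(uu^\top-zz^\top)$,

$$\|\Delta\|_*\le2m\|uu^\top-zz^\top\|_*\le4m|u-z|\le4m\sqrt{h\rho}.$$

Consequently, $\tfrac12\|\Delta\|_*^2$ and $|\langle\Xi,\Delta\rangle|$ are each at most $mh/2$.

Let $E=R^{1/2}\Delta R^{1/2}$. We have $z^\top Rz\le\rho$ and $\|R^{1/2}WR^{1/2}\|_F^2\le2/h$, so

$$\|E\|_F\le\sqrt2\,m\rho+\tau\sqrt{2/h}\le\sqrt2/8 .$$

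As $\log(1+t)\ge t-t^2$ for $t\ge-\tfrac12$,

$$\ell(W^+)-\ell(W)=\log\det(I+E)\ge\langle R,\Delta\rangle-\tfrac1{32}.$$

Combining these estimates with (4) and (9),

$$F(W^+)-F(W)\le\langle Z-\Xi,\Delta\rangle+\tfrac12\|\Delta\|_*^2+\frac\mu{32}\le-m(h+\mu\rho)+mh+\frac\mu{32}=-\frac\mu{32}.$$

**(c) The budget is small at high levels.** Put $s(\lambda)=\max\{1,\lambda N/(32M)\}$. We claim that, at level $\lambda$,

$$K\le4N\,s(\lambda)^{-3/4}. \tag{10}$$

This holds initially because $s(\lambda_0)\le N$, and the right side does not decrease as $\lambda$ falls. So it suffices to show that $K$ is not doubled when $K\ge2Ns^{-3/4}$. If $s=1$, this follows from $\ell\le2N$.

Suppose $s>1$. Then $h\le\lambda/32$ and $1/K\le\lambda/64$. Consider the potential

$$Q=F(W)-V(\lambda)=e_\lambda(W)-\mu\,\ell(W).$$

It is zero at the start. Just after $\lambda$ or $K$ changes, $W$ is the matrix recorded at the preceding level, so $Q\le6h$ by (6). No other operation increases $Q$. Thus

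$$Q\le6h\quad\text{throughout the run.} \tag{11}$$

For the stationary $W$ examined at line 3, it follows that

$$f(W)-f(W^\circ)\le e_\lambda(W)+2\lambda\le6h+2/K+2\lambda\le3\lambda .$$

By (8), every unit vector $w\in\operatorname{range}W$ satisfies

$$w^\top Yw\ge\lambda-\mu/h-h/8\ge\lambda/2 .$$

We may assume $W\ne0$. Let $r=\min\{\operatorname{rank}W,N\}$, and let $P$ be the orthogonal projection onto an $r$-dimensional subspace of $\operatorname{range}W$. Applying (7) and (3) with $H=8P/r$ gives

$$0\le f(W+H)-f(W^\circ)\le3\lambda-4\lambda+\frac{32M}r .$$

Hence $r\le N/s<N$, and so $\operatorname{rank}W\le N/s$. By concavity of the logarithm,

$$\ell(W)\le\frac Ns\log(1+2s)\le2Ns^{-3/4}\le K .$$

The middle inequality holds because $\log3+4\log t\le2t$ for all $t>0$; take $t=s^{1/4}$. So $K$ is not doubled, and (10) is proved.

**(d) Changing levels costs little.** Passing from $\lambda_j$ to $\lambda_{j+1}$ increases $Q$ by at most

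$$g_j=\big(e_{\lambda_{j+1}}(W_j)-e_{\lambda_j}(W_j)\big)_+ .$$

We claim that, over any $b$ consecutive indices,

$$\sum_jg_j\le8h\sqrt b. \tag{12}$$

For every integer $j$, put $\lambda_j=\lambda_0-jh$ and $\sigma_j=(V(\lambda_j)-V(\lambda_{j+1}))/h$. These slopes are non-decreasing in $j$ and lie in $[0,2]$. In terms of them, $g_j=h(\sigma_j-\operatorname{tr}W_j)_+$. For any integer $n\ge1$, (6) gives

$$0\le e_{\lambda_{j-n}}(W_j)\le4h+nh\,(\operatorname{tr}W_j-\sigma_{j-n}).$$

Therefore $g_j\le h(\sigma_j-\sigma_{j-n}+4/n)$. The sum telescopes to at most $h(2n+4b/n)$. Taking $n=\lceil\sqrt b\rceil$ proves (12).

**(e) Counting.** Split the run into *periods* during which $K$ is constant. At any greedy step $\ell(W)\le K$, so $Q\ge-h$. By (b) and (11), the number of times line 5 adds a direction in a period is at most

$$1+\frac{32}\mu\Big(7h+\sum_jg_j\Big)=1+224K+32NK\sum_jg_j,$$

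where $j$ ranges over the matrices recorded in that period. The budgets are distinct powers of two, none exceeding $4N$. So the first two terms add up to $O(N)$ over all periods.

For the last term, group the levels into the block $s(\lambda_j)=1$, numbered $i=0$, and the blocks $2^{i-1}<s(\lambda_j)\le2^i$ for $i\ge1$. By (a), block $i$ has at most $37M2^i$ levels. By (10), its budgets are at most $8N2^{-3i/4}$. By (12), the total contribution of the last term is at most

$$32N\sum_{i\ge0}8N2^{-3i/4}\cdot8h\sqrt{37M2^i}=O(N\sqrt M).$$

Apart from the initialization, every other greedy step records a matrix, and there are at most $2N+5$ of these. This proves the bound on greedy steps. The compressed gradients are counted in the appendix. $\square$

**Remark 3.** The algorithm uses $L$, $\bar\kappa$ and $N$, but not $M$. Theorem 1 therefore holds with the smallest valid $M$.

**Remark 4.** Every $W(\kappa)$ has its range in the final subspace $U$. So one subspace of dimension $O(N\sqrt M)$ carries the whole path, whatever the ambient dimension.

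**Remark 5.** Suppose $f$ is $L$-smooth in the Schatten-$q$ norm for some $q\in[1,2]$. Then we can take $M=N^{2/q-1}$, and the bound becomes $O(N^{1/2+1/q})$. The single-radius bound of [1] is the same for all these $q$. For paths, smoothness in a smaller norm improves the exponent.

## 5 Special Cases

We return to Examples 1–4, with losses $f(x)=\psi(\Phi x)$. Here $\Phi\ne0$ is linear, and $\psi$ is convex with a 1-Lipschitz gradient in the Euclidean norm. This includes least squares and logistic regression. Let $\phi(r)$ be the maximum of $|\Phi x|^2/|x|^2$ over non-zero linear combinations $x$ of at most $r$ atoms.

**Corollary 2.** *In each of Examples 1–4, a path of accuracy $6\phi(1)\bar\kappa^2/N$ can be computed with*

$$O\Big(N\sqrt{\phi(N)/\phi(1)}\Big)$$

*greedy steps.*

*Proof.* Since $\pi(uu^\top)\in\mathcal C_{\mathcal A}$ for unit $u$, we have $|\Phi\pi(H)|\le\sqrt{\phi(1)}\,\|H\|_*$. This gives (2) for $f\circ\pi$ with $L=\phi(1)$.

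Now let $\operatorname{rank}H\le N$ and $x=\pi(H)$, so that $|x|\le\sqrt2\|H\|_F$. In Example 2, $x$ has rank at most $N$. In the other examples, the row norms of $x$ sum to at most $\|H\|_*\le\sqrt N\|H\|_F$. Sort the rows by decreasing norm and split them into batches of $N$. The Euclidean norms of the batches then sum to at most $|x|+\|H\|_F$.

In all cases $|\Phi x|\le(1+\sqrt2)\sqrt{\phi(N)}\,\|H\|_F$. So (3) holds with $M=6\phi(N)/\phi(1)$, and Theorem 1 applies. $\square$

**Matrix completion.** Here $\Phi$ selects a set of entries, so $\phi(r)=1$ for all $r$. For every sampling pattern, the trace norm path is computed to accuracy $\epsilon\le\bar\kappa^2$ with $O(\bar\kappa^2/\epsilon)$ leading singular pairs of gradients.

**Multi-task regression.** Here $\Phi X=AX$ for a design matrix $A$, and the constraint is on the trace norm. A rank-one $X$ already attains the largest ratio, so $\phi(r)=\|A\|_{\rm op}^2$ for all $r$. For every design, the path takes $O(\|A\|_{\rm op}^2\bar\kappa^2/\epsilon)$ greedy steps. This is the bound of [1] for the single radius $\bar\kappa$.

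**Sparse and group sparse regression.** Now $\phi(N)$ is the largest $N$-sparse, or $N$-group-sparse, eigenvalue of $\Phi^\top\Phi$. If $\Phi$ is normalized so that $\phi(1)=1$, and it satisfies the upper half of the restricted isometry property of order $N$, then the path takes $O(N)$ greedy steps. Only $O(N)$ features or groups are ever selected. The lower half of the property is not needed.

## 6 A Matching Lower Bound

We now show that the factor $\sqrt M$ is necessary. The bound concerns the path itself, so it holds even for a method that knows the problem completely.

**Theorem 3.** *Let $k$ be an integer and $49\le M\le k$. There is a least squares loss $f(X)=\frac12|y-\Phi X|^2$ on square matrices, with $1\le\phi(r)\le1+2Mr/k$ for all $r$, that has the following property. For any $\frac1{2k}$-path over the trace norm balls of radii $\kappa\in[0,1]$, the row spaces of its matrices together span a space of dimension at least $k\sqrt M/7000$.*

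*The same holds over the spectrahedron. It also holds, on restricting $f$ to diagonal matrices, over the $\ell_1$-ball and over the simplex. In these last two cases, the path uses at least $k\sqrt M/7000$ distinct coordinates.*

*Proof.* On $\mathbb R^2$, let $\theta(z)=\frac12(z_1-1)^2+(z_2-\frac12)^2$. For $\beta\in[1,2]$, the point $z(\beta)=\big(\frac1{1+\beta},\frac1{2+\beta}\big)$ satisfies

$$\nabla\theta(z(\beta))=-\beta z(\beta),\qquad\tfrac25\le|z(\beta)|\le1 .$$

Its polar angle sweeps an interval of length $\arctan\frac1{18}>\frac1{20}$. Put $\omega=7/\sqrt M\le1$ and $J=\lfloor\sqrt M/140\rfloor+1$. We can then choose $J$ points $\kappa_jv_j$ on this curve, with $|v_j|=1$, whose consecutive angles differ by $\omega$.

Let $P_1,\dots,P_J$ be the projections onto disjoint blocks of $k$ coordinates in $\mathbb R^{kJ}$. Define

$$t_j(X)=\langle P_j,X\rangle,\qquad T(X)=\sum_jt_j(X)\,v_j,\qquad f(X)=\frac Mk\,\theta(T(X))+\frac12\|X\|_F^2 .$$

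We have $|T(X)|\le\sum_j|t_j(X)|\le\|X\|_*$. So $f$ is a least squares loss with

$$\|X\|_F^2\le|\Phi X|^2\le\|X\|_F^2+\frac{2M}k\|X\|_*^2 .$$

This gives the stated bounds on $\phi$.

Fix $j$, and let $X$ be the matrix on the path at radius $\kappa_j$. In all four settings, $\|X\|_*\le\kappa_j$ and the matrix $\kappa_jP_j/k$ is feasible. Put $\zeta=\kappa_j-\langle v_j,T(X)\rangle\ge0$. By convexity, $\theta(T(X))\ge\theta(\kappa_jv_j)+\frac25\zeta$. Comparing $X$ with $\kappa_jP_j/k$ therefore gives

$$\frac{2M}{5k}\,\zeta+\frac12\|X\|_F^2\le\frac1k. \tag{13}$$

Since $|\langle v_j,v_i\rangle|\le\cos\omega$ for $i\ne j$,

$$\zeta\ge(\kappa_j-|t_j(X)|)(1-\cos\omega)\ge(\kappa_j-|t_j(X)|)\,\frac{49}{3M}.$$

Together with (13), this yields $\kappa_j-|t_j(X)|\le15/98$. Hence $|t_j(X)|\ge1/5$.

Let $\Pi$ be the orthogonal projection onto the span of all row spaces on the path. Then $X=X\Pi$, so by (13),

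$$\frac1{25}\le\langle P_j\Pi,X\rangle^2\le\operatorname{tr}(P_j\Pi)\,\|X\|_F^2\le\frac2k\operatorname{tr}(P_j\Pi).$$

Summing over $j$ gives $\operatorname{tr}\Pi\ge kJ/50\ge k\sqrt M/7000$. $\square$

**Remark 6.** A greedy step supplies one new direction. So every method that forms its output from the directions it has found needs $\Omega(k\sqrt M)$ greedy steps on this problem, even if it re-optimizes over their span. Corollary 2 with $N=36k$ uses $O(k\sqrt M)$ steps. The bound $N\sqrt M$ is thus optimal in both parameters, up to constants.

**Remark 7.** Taking $M=k$ gives a Lasso problem with columns of bounded norm for which every $\epsilon$-path, with $\epsilon=1/(2k)$, uses $\Omega(\epsilon^{-3/2})$ features. Yet $O(1/\epsilon)$ features suffice at each single radius. With Remark 2, this settles the general setting of [1], where only smoothness in the atomic norm is assumed. There the optimal order is $\epsilon^{-3/2}$, and no warm start can improve it.

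## 7 Future Work

Our bounds are tight for the number of greedy steps and the number of atoms, but we make no such claim for running time. The corrections solve convex problems on $U$ and use $O(N^{3/2})$ compressed gradients. It remains open whether $O(N)$ gradients and $O(N)$ greedy steps suffice simultaneously when $M$ is constant. It also remains to find the analogue of the rank estimate in part (c) for other atomic sets, such as low rank tensors and permutation matrices, or to show that none exists.

## Appendix

### A Proofs

*Proof of the gradient count in Theorem 1.* We implement $\textsf{Correct}$ by repeating the proximal step

$$W'\in\operatorname*{argmin}_{X\in\mathcal D_U}\ \langle\nabla f(W),X\rangle+\|X-W\|_*^2+\lambda\operatorname{tr}X-\mu\,\ell(X).$$

The routine returns $W'$ as soon as $\|W'-W\|_*\le h/24$. Each step needs only $\nabla f(W)|_U$. By (4),

$$F(W')\le F(W)-\tfrac12\|W'-W\|_*^2 .$$

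So $F$ never increases, and every step of a call except its last decreases $F$ by at least $h^2/1152$. We call these *long* steps.

The optimality condition says that $W'$ minimizes $\langle\nabla F(W')+\Xi,\cdot\rangle$ over $\mathcal D_U$. Here $\Xi=\nabla f(W)-\nabla f(W')+B$, where $B$ is a subgradient of $\|\cdot\|_*^2$ at $W'-W$. By (2), $\|\Xi\|_{\rm op}\le3\|W'-W\|_*$. The returned matrix is therefore stationary.

Since $M=N$ is always valid, there are $O(N^{3/2})$ calls. It remains to count the long steps. There are $O(\log2N)$ periods.

Consider first the calls that are followed by a greedy step. Between the start of a period and its last greedy step, $Q$ goes from at most $6h$ to at least $-h$, and it increases only when the level changes. By (12), these increases total at most $8h\sqrt{2N+5}$ over the whole run. Such calls therefore contain

$$O\big(N^2(h\log2N+h\sqrt N)\big)=O(N^{3/2})$$

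long steps in all.

Each period has at most one other call, which ends with a doubling of $K$. During it, let $\delta=F(W)-\min_{\mathcal D_U}F$. We have $F-V(\lambda)\ge-2/K$ on $\mathcal D$, so (11) gives $\delta\le8$. Compare $W'$ with the point a fraction $t=\delta/32$ of the way from $W$ to the minimizer of $F$ on $\mathcal D_U$. The trace norm diameter of $\mathcal D$ is at most 4, so convexity gives

$$F(W')\le F(W)-t\delta+16t^2=F(W)-\delta^2/64 .$$

Hence $\delta\le h$ after $64N$ steps, and at most $1152N$ long steps follow. These calls contribute $O(N\log2N)$ steps in all, which completes the count. $\square$
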